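# Patterns for low nonnegative rank matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all patterns of observed entries, of any size, for which every nonnegative partial matrix with a completion of rank at most two also has a completion of nonnegative rank at most two. Kubjas and Metsälampi (2026) settled the $3\times 3$ case. We describe the patterns both by forbidden configurations and by their block structure, which gives linear-time algorithms for recognition and completion. We also determine all patterns for which the minimum rank and the minimum nonnegative rank of a completion always agree, and we solve the rank-three problem for $4\times4$ patterns. For every fixed rank $r\ge3$ and unrestricted size, recognizing the corresponding patterns is $\Pi_2^p$-hard.

## 1 Introduction

The *nonnegative rank* $\operatorname{rank}_+(M)$ of a matrix $M\in\mathbb R_{\ge0}^{p\times q}$ is the least number of nonnegative rank-one matrices that sum to $M$. Suppose that only the entries in a *pattern* $E\subseteq[p]\times[q]$ are observed. For a nonnegative partial matrix $M_E\in\mathbb R^E_{\ge0}$, let $\operatorname{mr}(M_E)$ be the least rank of a real completion, and let $\operatorname{mr}_+(M_E)$ be the least nonnegative rank of a nonnegative completion. We call $E$ **$r$-faithful** if

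$$\operatorname{mr}(M_E)\le r\ \Longrightarrow\ \operatorname{mr}_+(M_E)\le r\qquad\text{for all } M_E\in\mathbb R_{\ge0}^E .$$

The reverse implication always holds. This paper asks which patterns are $r$-faithful.

For ordinary rank, the influence of the pattern has long been studied. Rank-one completability is characterized in [CJRW89, HHW06], generic rank-two completability in [Ber17], and typical ranks of patterns are investigated in [BBS20]. Computing the nonnegative rank of a given matrix is NP-hard [Vav10, Shi17]. On the positive side, a theorem of Cohen and Rothblum [CR93] says that fully observed patterns are $2$-faithful.

The closest earlier work is by Kubjas and Metsälampi [KM26], who raised the question for partial matrices. They prove that every pattern is $1$-faithful. They also prove that an incomplete $3\times3$ pattern is $2$-faithful exactly when two of its missing entries share a row or a column [KM26, Theorem 3.6], and they observe that this criterion fails for larger matrices. For $r=3$ they give $4\times4$ counterexamples with one or two missing entries. We know of no earlier classification beyond the $3\times3$ case.

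Our main result, Theorem 3.2, classifies the $2$-faithful patterns of every size. Our second result classifies the $3$-faithful $4\times4$ patterns. The third identifies the patterns that are $r$-faithful for all $r$ at once. The last shows that $r=2$ is the largest rank with an efficiently checkable classification for all sizes, unless $\mathrm{NP}=\mathrm{coNP}$. Table 1 gives a comparison.

| Question | [KM26] | This paper |
|---|---|---|
| Which patterns are $2$-faithful? | size $3\times3$ | all sizes (Thm. 3.2) |
| Completion on $2$-faithful patterns | size $3\times3$ | all sizes, linear time (Cor. 3.9) |
| Which $4\times4$ patterns are $3$-faithful? | three counterexamples | full answer (Thm. 4.1) |
| When is $\operatorname{mr}=\operatorname{mr}_+$ for all data? | | all sizes (Thm. 5.1) |
| Recognition for fixed $r\ge3$ | | $\Pi_2^p$-hard (Thm. 5.2) |

*Table 1: Earlier and new results.*

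Section 2 collects basic facts about completions. Section 3 treats rank two, Section 4 treats $4\times4$ matrices in rank three, and Section 5 treats arbitrary rank.

**Notation and conventions.** We identify $E$ with the bipartite graph $G=G(E)$ whose two *sides* are the rows and the columns and whose edges are the observed positions. The entry on an edge $uv$ is $m_{uv}$. A vertex is *active* if it lies on an edge with a nonzero entry. A *leaf* is a vertex of degree one. A *block* is a bridge or a maximal $2$-connected subgraph. The standard basis vectors are $e_1,e_2,\dots$, and a vector is *axial* if it is a positive multiple of one of them.

## 2 Background

In this section we describe completions by vectors attached to the vertices of $G$ and record the tools used later.

A *realization* of $M_E$ in dimension $r$ is a family of vectors $x_v\in\mathbb R^r$, one for each vertex, with $x_u\cdot x_v=m_{uv}$ on every edge. It is *nonnegative* if all $x_v$ lie in $\mathbb R^r_{\ge0}$. Thus $\operatorname{mr}$ and $\operatorname{mr}_+$ are the least dimensions of a realization and of a nonnegative realization. Active vertices always receive nonzero vectors.

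**Theorem 2.1** ([CR93, Theorem 4.1]). *If $N$ is a nonnegative matrix with $\operatorname{rank}(N)\le2$, then $\operatorname{rank}_+(N)=\operatorname{rank}(N)$.*

Parts 3 and 4 of the next lemma are versions of [KM26, Lemmas 3.8 and 5.3].

**Lemma 2.2.** *The following hold for nonnegative partial matrices.*

1. *Both $\operatorname{mr}$ and $\operatorname{mr}_+$ are unchanged by deleting inactive vertices, and each equals its maximum over the connected components.*
2. *Every induced subgraph of an $r$-faithful graph is $r$-faithful.*
3. *Let $w$ be a leaf with neighbor $v$. A nonnegative realization on $G-w$ extends to $G$ if $x_v\ne0$ or $m_{vw}=0$.*
4. *Deleting a vertex decreases $\operatorname{mr}_+$ by at most one.*

*Proof.* (1) Inactive vertices can be given the zero vector, and different components are realized independently.

(2) Extend a partial matrix on the induced subgraph by zero entries, and apply (1).

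(3) Take $x_w=m_{vw}x_v/\|x_v\|^2$ in the first case and $x_w=0$ in the second.

(4) Take a nonnegative realization on $G-v$ and set $x_v=0$. Append a coordinate that equals $1$ at $v$, equals $m_{uv}$ at each neighbor $u$ of $v$, and vanishes elsewhere. ∎

For a fully observed matrix $N$, let $z(N)\in\{0,1,2\}$ count how many of the statements "$N$ has a zero row" and "$N$ has a zero column" are true.

**Lemma 2.3.** *Every realization of $N$ by nonzero vectors, real or complex, has dimension at least $\operatorname{rank}(N)+z(N)$. If $N$ is nonnegative, then it has a nonnegative realization by nonzero vectors in dimension $\operatorname{rank}_+(N)+z(N)$.*

*Proof.* Write a realization in dimension $r$ as $N=AB$, and let $U$ be the column space of $B$. If $N$ has a zero row, then a nonzero linear form vanishes on $U$, so $\dim U\le r-1$. If $N$ has a zero column, then $A$ is not injective on $U$, so $\operatorname{rank}(N)\le\dim U-1$. Together with $\operatorname{rank}(N)\le\dim U\le r$, this proves the lower bound.

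For the second claim, start with a smallest nonnegative factorization. If $N$ has no zero row, then all row vectors are nonzero. Otherwise, append a coordinate equal to $1$ on all rows and $0$ on all columns. Treat the columns in the same way. ∎

## 3 Nonnegative rank-2 completion

We first state the main result, Theorem 3.2. Its proof has three parts: obstructions (Section 3.1), the structure of graphs without obstructions (Section 3.2), and the construction of completions (Section 3.3).

**Definition 3.1.** Let $G$ be a connected bipartite graph.

- $G$ has *type I* if it consists of a complete bipartite graph with at least two vertices on each side, called the *core*, and any number of leaves attached to the core.
- $G$ has *type II* if, for every block $B$ containing a cycle, one can choose a side $S_B$ of $B$ and split the other side into $T_B^1$ and $T_B^2$ as follows. Each vertex of $S_B$ has exactly one neighbor in $T_B^1$ and exactly one in $T_B^2$. It has no further neighbors in $G$, except that it may be adjacent to leaves when $|T_B^1|=|T_B^2|=1$.

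Trees have type II. The blocks with cycles in a type II graph arise from bipartite multigraphs by subdividing every edge once. Such graphs also occur in the theory of restricted unimodular matrices [Yan85, CR87].

We need two partial matrices:

$$X_1=\begin{pmatrix}1&1&0&?\\1&0&?&?\\0&?&?&1\\?&?&1&?\end{pmatrix},\qquad X_2=\begin{pmatrix}1&0&1&?\\0&1&1&?\\?&?&0&1\end{pmatrix}.$$

The graph of $X_1$ is a $4$-cycle with a path of length two attached at each of two adjacent vertices. The graph of $X_2$ is $K_{2,3}$ with a path of length two attached at a vertex of the larger side.

**Theorem 3.2.** *Let $E\subseteq[p]\times[q]$ and $G=G(E)$. The following are equivalent.*

1. *$E$ is $2$-faithful.*
2. *$G$ satisfies three conditions:*
   - **(C1)** *The vertices of every $6$-cycle induce $K_{3,3}$.*
   - **(C2)** *Every induced cycle of length at least eight has length divisible by four, and its vertices of degree at least three in $G$ all lie on the same side.*
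   - **(C3)** *No induced subgraph is isomorphic to the graph of $X_1$ or of $X_2$.*
3. *Every connected component of $G$ has type I or type II.*

For $p=q=3$, conditions (C2) and (C3) are vacuous, and (C1) fails exactly when the missing entries form a nonempty matching. This recovers [KM26, Theorem 3.6].

### 3.1 Obstructions

All the obstructions come from one parity argument. Call a vertex *pinned* if it lies on an edge whose entry is zero and whose two ends are active.

**Lemma 3.3.** *If $\operatorname{mr}_+(M_E)\le2$, then every cycle of pinned vertices has an even number of zero entries.*

*Proof.* Take a nonnegative realization in dimension two. Two nonzero orthogonal vectors in $\mathbb R^2_{\ge0}$ lie on different coordinate axes, so pinned vertices have axial vectors. Along the cycle, the axis changes at each zero entry and stays the same at each positive entry. ∎

**Example 3.4.** The partial matrix $X_1$ is realized by the row vectors $(1,0),(1,1),(0,1),(0,1)$ and the column vectors $(1,0),(1,-1),(0,1),(0,1)$. Rows $1,2$ and columns $1,2$ form a pinned cycle with exactly one zero.

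The partial matrix $X_2$ is realized by the row vectors $(1,0),(0,1),(1,-1)$ and the column vectors $(1,0),(0,1),(1,1),(1,0)$. Rows $1,2$ and columns $1,3$ form a pinned cycle with exactly one zero.

By Lemma 3.3, neither pattern is $2$-faithful.

The third obstruction is [KM26, Example 3.7]. In the rank-two matrix

$$\begin{pmatrix}-1&0&1\\1&1&0\\0&1&1\end{pmatrix},$$

erase the entry $-1$ and any of the other diagonal entries. The off-diagonal positions form a pinned $6$-cycle with three zeros. Hence $K_{3,3}$ minus a nonempty matching is not $2$-faithful.

**Lemma 3.5.** *Every $2$-faithful graph satisfies (C2).*

*Proof.* Let $C$ be an induced cycle violating (C2). We first choose a matching $P$ in $C$.

- If $|C|\equiv2\pmod4$, let $P$ be a perfect matching of $C$.
- Otherwise $|C|=4n\ge8$, and $C$ contains vertices $u,v$ of degree at least three on opposite sides. The paths forming $C-u-v$ have even numbers of vertices. Let $P$ be their perfect matching, which has $2n-1$ edges.

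In both cases $k=|P|$ is odd and at least three, and each vertex of $C$ not covered by $P$ has a neighbor outside $C$.

Removing the edges of $P$ splits $C$ into paths $Z_1,\dots,Z_k$, numbered consecutively. Choose the direction of numbering so that the edge of $P$ between $Z_k$ and $Z_1$ has its column in $Z_1$. Put $s_1=-2$ and $s_a=(-1)^a$ for $2\le a\le k$. Define

$$x_w=\begin{cases}(1,s_a)&\text{if $w$ is a row in $Z_a$},\\(1,-1/s_a)&\text{if $w$ is a column in $Z_a$},\\(1,0)&\text{if $w\notin C$},\end{cases}$$

and let $M_E$ be the partial matrix realized by these vectors.

The edges of each $Z_a$ have entry $0$, and the edges with an end outside $C$ have entry $1$. An edge of $P$ from a row in $Z_a$ to a column in $Z_b$ has entry $1-s_a/s_b$. This is positive when $|a-b|=1$, and it equals $1/2$ when $(a,b)=(k,1)$. Since $C$ is induced, there are no other edges. Thus $M_E$ is nonnegative and $\operatorname{mr}(M_E)\le2$.

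Every vertex of $C$ is active and lies on a zero edge of $C$, so it is pinned. The number of zeros on $C$ is $|C|-k$, which is odd. Lemma 3.3 gives $\operatorname{mr}_+(M_E)>2$. ∎

### 3.2 Patterns without obstructions

In this subsection, $G$ is connected and satisfies (C1)–(C3). A *biclique* is an inclusion-maximal complete bipartite subgraph with at least two vertices on each side. We first examine how a biclique is attached to the rest of $G$.

**Lemma 3.6.** *Suppose that $G$ does not have type I. Then the sides of any biclique $K$ can be labeled $T$ and $S$ so that $|T|=2$ and all neighbors of $S$ outside $K$ are leaves.*

*Proof.* We begin with two facts.

*(a) A vertex $w\notin K$ has at most one neighbor in $K$.* Suppose it has two, $v_1$ and $v_2$. By maximality of $K$, it has a non-neighbor $v_3$ on the same side of $K$ as these. Take $u_1,u_2$ on the other side of $K$. The cycle $w,v_1,u_1,v_3,u_2,v_2$ violates (C1).

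*(b) Every cycle of length four or six through an edge $uv$ of $K$ lies in $K$.* Consider a $4$-cycle $u,u_1,v_1,v$ not contained in $K$. By (a), both $u_1$ and $v_1$ are outside $K$. Choose $u'\ne u$ and $v'\ne v$ in $K$, on the sides of $u$ and $v$ respectively. Applying (C1) to the cycle $u,u_1,v_1,v,u',v'$ shows that $u_1$ is adjacent to both $u$ and $u'$, contrary to (a). A $6$-cycle through $uv$ induces $K_{3,3}$, so each of its vertices lies on a $4$-cycle through $uv$. This proves (b).

Call $u\in K$ *heavy* if there is a path $u,u_1,u_2$ with $u_1\notin K$. By (a), $u$ is then the only neighbor of $u_1$ in $K$, and so $u_2\notin K$. By (b), $u_2$ has no neighbor in $K$.

If the side of $K$ containing a heavy vertex $u$ had at least three vertices, then $u_1,u_2$ and a suitable $K_{2,3}$ in $K$ would induce the graph of $X_2$. So that side has exactly two vertices.

Suppose that $u$ and $v$ are heavy and lie on opposite sides, with paths $u,u_1,u_2$ and $v,v_1,v_2$. These paths are disjoint, because $u_2$ and $v_2$ have no neighbors in $K$ and $G$ is bipartite. The only possible edges between $\{u_1,u_2\}$ and $\{v_1,v_2\}$ are $u_1v_1$ and $u_2v_2$, and (b) excludes both. The two paths and a $4$-cycle of $K$ through $uv$ therefore induce the graph of $X_1$, contrary to (C3).

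Finally, some vertex is heavy, since otherwise $G$ would have type I with core $K$. Let $T$ be the side containing the heavy vertices. ∎

**Lemma 3.7.** *If $G$ does not have type I, then it has type II.*

*Proof.* We first show that every cycle is induced. Otherwise, take a shortest cycle $C$ with a chord $uv$. The chord splits $C$ into two shorter cycles, which are induced. Both contain $u$ and $v$, which lie on opposite sides and have degree at least three. By (C1) and (C2), both cycles have length four. Then $C$ has length six and induces $K_{3,3}$, contrary to Lemma 3.6.

Consequently, every cycle has length divisible by four, and (C2) applies to every cycle of length greater than four.

Let $B$ be a block containing a cycle. If $B$ is complete bipartite, then it is a biclique, because bicliques are $2$-connected. Lemma 3.6 then gives the required structure with $|T_B^1|=|T_B^2|=1$.

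Assume that $B$ is not complete bipartite. Suppose that $u,v\in B$ lie on opposite sides and have degree at least three in $G$. They lie on a common cycle in $B$, which has length four by (C2). Hence they lie in a biclique $K\subsetneq B$. Label its sides $T=\{t_1,t_2\}$ and $S$ as in Lemma 3.6, with $u\in T$ and $v\in S$, say.

Since $B$ is $2$-connected, it contains a path with distinct ends in $K$ and nonempty interior outside $K$. No interior vertex is a leaf, so the ends are $t_1$ and $t_2$. By maximality of $K$, the path has length greater than two. Adding $v$ closes it to a cycle of length greater than four through $u$ and $v$. This contradicts (C2).

Therefore $B$ has a side $S_B$ whose vertices all have degree two in $G$. Regard each of them as an edge joining its two neighbors. The resulting multigraph has no odd cycle, since the cycles of $B$ have lengths divisible by four. A bipartition of it gives $T_B^1$ and $T_B^2$. ∎

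### 3.3 Construction of completions

We now complete partial matrices of the two types. A complete bipartite block is identified with the fully observed submatrix that it carries.

**Proposition 3.8.** *Let $M_E$ be nonnegative, with $G(E)$ connected and every vertex active.*

1. *If $G(E)$ has type I with core $N$, then*
$$\operatorname{mr}(M_E)=\operatorname{rank}(N)+z(N),\qquad \operatorname{mr}_+(M_E)\le\operatorname{rank}_+(N)+z(N).$$
2. *If $G(E)$ has type II, then $\operatorname{mr}_+(M_E)\le3$.*
3. *For either type, each of $\operatorname{mr}(M_E)\le2$ and $\operatorname{mr}_+(M_E)\le2$ is equivalent to*
$$\operatorname{rank}(N)+z(N)\le2\quad\text{for every complete bipartite block }N.\tag{3.1}$$

*Proof.* Lemma 2.3 gives the lower bound on $\operatorname{mr}$ in part 1. It also shows, for either type, that $\operatorname{mr}(M_E)\le2$ implies (3.1).

For type I, realize the core by nonzero nonnegative vectors using Lemma 2.3, and add the leaves using Lemma 2.2(3). This gives the bound on $\operatorname{mr}_+$. The same two constructions, started from an ordinary rank factorization, give the upper bound on $\operatorname{mr}$. Part 3 for type I now follows from Theorem 2.1.

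Let $G$ have type II. Call the vertices in the sets $S_B$ *soft*, and let $H$ be obtained by deleting all leaves adjacent to soft vertices. In $H$, a soft vertex has exactly two edges and belongs to just one block. In particular, soft vertices are pairwise nonadjacent and are not cut vertices of $H$.

Each block of $H$ has a nonnegative realization in dimension two in which all non-soft vertices are axial:

- For a bridge $uv$, take $x_u=e_1$. Take $x_v=m_{uv}e_1$ if $m_{uv}>0$, and $x_v=e_2$ otherwise.
- For a block $B$ with a cycle, assign $e_1$ to $T_B^1$ and $e_2$ to $T_B^2$. Assign $(m_{st_1},m_{st_2})$ to the soft vertex $s$ with neighbors $t_1\in T_B^1$ and $t_2\in T_B^2$.

Any block realizations with axial non-soft vertices can be glued. Order the blocks so that each one after the first meets the union of its predecessors in a single cut vertex. Within a block we may swap the two coordinates. We may also multiply all row vectors by some $\lambda>0$ and all column vectors by $1/\lambda$. These operations move the axial vector at the cut vertex to any prescribed axial vector. Applying them in order gives a nonnegative realization on $H$.

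For part 2, append a third coordinate equal to $1$ at soft vertices and $0$ elsewhere. No observed entry changes, and all soft vectors become nonzero. Lemma 2.2(3) then restores the deleted leaves.

For part 3, assume (3.1). It suffices to make all soft vectors nonzero in dimension two. The construction above already does so unless some $s\in S_B$ has two zero entries in $B$. Such an $s$ is active, so it is adjacent to a leaf. Hence $T_B^1=\{t_1\}$ and $T_B^2=\{t_2\}$.

Up to transposition, this block is a matrix $N$ with two rows and a zero column. By (3.1), either $N=0$, or $N$ has rank one and no zero row. In both cases there is $\lambda>0$ with $m_{s't_2}=\lambda m_{s't_1}$ for all $s'\in S_B$. On every such block, use instead

$$x_{t_1}=e_1,\qquad x_{t_2}=\lambda e_1,\qquad x_{s'}=(m_{s't_1},1)\quad(s'\in S_B).$$

Gluing the blocks and restoring the leaves gives $\operatorname{mr}_+(M_E)\le2$. ∎

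*Proof of Theorem 3.2.* Statement 1 implies statement 2 by Lemma 2.2(2), Example 3.4 and Lemma 3.5. Statement 2 implies statement 3 by Lemma 3.7.

Assume statement 3. It passes to induced subgraphs. Indeed, a connected induced subgraph of a type I graph has type I or is a tree. In an induced subgraph of a type II graph, a block $B'$ with a cycle lies in a block $B$ of the original graph. Each vertex of $S_B\cap B'$ keeps both of its neighbors in $B$, so intersecting $S_B,T_B^1,T_B^2$ with $B'$ gives the required sets.

Given a nonnegative $M_E$ with $\operatorname{mr}(M_E)\le2$, we may therefore delete the inactive vertices and apply Proposition 3.8(3) to each remaining component. Lemma 2.2(1) gives $\operatorname{mr}_+(M_E)\le2$. ∎

**Corollary 3.9.** *Whether $E$ is $2$-faithful can be decided in time $O(p+q+|E|)$. If it is, then the following are equivalent for every nonnegative $M_E$:*

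1. *$M_E$ has a complex completion of rank at most two.*
2. *$M_E$ has a completion of nonnegative rank at most two.*
3. *Condition (3.1) holds after the inactive vertices are deleted.*

*Testing these conditions and computing nonnegative factors takes $O(p+q+|E|)$ arithmetic operations and comparisons.*

*Proof.* Blocks can be found in linear time [HT73]. Type I is tested by removing the leaves. Type II is tested by trying both choices of $S_B$ in each block and two-coloring the associated multigraph.

The equivalences follow from Lemma 2.3 and Proposition 3.8. Condition (3.1) needs at most three steps of Gaussian elimination per block. To factor a nonnegative core of rank at most two, scale its nonzero columns to have sum one. They then lie on a segment, and the two extreme columns form a left factor. The rest of the construction uses a bounded number of operations per vertex and edge. ∎

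## 4 Nonnegative rank-3 completion

In this section we classify the $3$-faithful $4\times4$ patterns. Let

$$W=\begin{pmatrix}1&\underline1&\underline0&0\\0&1&\underline1&\underline0\\0&0&1&\underline1\\\underline1&0&0&1\end{pmatrix},$$

and let $F_0$ be the set of the six underlined positions. The matrix $W$ is the classical example of rank three and nonnegative rank four; see [CR93]. Writing $P_k$ for a path on $k$ vertices, the graph $G(F_0)$ is the disjoint union $P_6+P_2$.

**Theorem 4.1.** *Let $E\subseteq[4]\times[4]$, and let $F$ be the set of missing positions. Then $E$ fails to be $3$-faithful if and only if one of the following holds, up to transposition and permutations of rows and columns:*

- **(a)** *$F\subseteq F_0$.*
- **(b)** *Some row $i$ has exactly one observed entry $(i,j)$, column $j$ is fully observed, and the missing entries outside row $i$ form a nonempty matching.*

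*Moreover, (a) holds if and only if some $M_E$ has an entrywise nonnegative completion of rank at most three but satisfies $\operatorname{mr}_+(M_E)=4$.*

The patterns of [KM26, Examples 4.7, 5.7 and 5.9] all fall under (a).

*Proof.* **Step 1: patterns in (a).** We use the standard fooling set argument; see [DHS96]. The partial matrix $W_E$ has the nonnegative rank-three completion $W$. Its diagonal entries are observed ones, and for all $i\ne j$ it has an observed zero at $(i,j)$ or $(j,i)$. A nonnegative rank-one matrix that is positive at $(i,i)$ and $(j,j)$ is also positive at $(i,j)$ and $(j,i)$. Thus each diagonal entry needs its own summand, and $\operatorname{mr}_+(W_E)=4$.

**Step 2: a single observed entry in a full column.** Suppose that $(i,j)$ is the only observed entry of row $i$ and that column $j$ is fully observed. Let $M'$ be obtained from $M_E$ by deleting row $i$ and column $j$, and let $E'$ be its pattern.

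The three rows other than $i$ have a nonnegative realization in dimension three. If $m_{ij}=0$, or if column $j$ has another positive entry, then Lemma 2.2(3) gives $\operatorname{mr}_+(M_E)\le3$.

Otherwise column $j$ is a positive multiple of $e_i$, and

$$\operatorname{mr}(M_E)=1+\operatorname{mr}(M'),\qquad\operatorname{mr}_+(M_E)=1+\operatorname{mr}_+(M').$$

The first equality holds because every completion is block triangular. In the second, the upper bound follows from Lemma 2.2(1) and (4). For the lower bound, note that a nonnegative rank-one summand that is positive at $(i,j)$ must vanish outside row $i$.

Since $M'$ is arbitrary, $E$ is $3$-faithful exactly when $E'$ is $2$-faithful. By the $3\times3$ case of Theorem 3.2, this fails exactly in case (b).

Furthermore, when column $j$ is a positive multiple of $e_i$, a nonnegative completion of $M_E$ of rank at most three restricts to one of $M'$ of rank at most two. Theorem 2.1 then gives $\operatorname{mr}_+(M_E)\le3$. So patterns in (b) admit no example of the kind in the last assertion.

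**Step 3: all other patterns.** Suppose that $E$ is not $3$-faithful and does not fall under (b). It remains to prove (a).

On a disjoint union of stars we always have $\operatorname{mr}_+\le1$. By Lemma 2.2(4), deleting two vertices of $G(E)$ therefore cannot leave such a union. This has two consequences:

- Any two rows have a common neighbor in $G(E)$, since otherwise we could delete the other two rows. The same holds for columns.
- $G(F)$ has no $6$-cycle, since otherwise we could delete the two vertices outside it.

By the first consequence, $G(E)$ has no isolated vertex, and the neighbor of any leaf has degree four. Step 2 now excludes leaves. Hence $G(F)$ has maximum degree at most two. The first consequence also shows that two vertices of degree two in $G(F)$ on the same side have a common neighbor in $G(F)$. In particular, $G(F)$ contains no $P_7$ and no $8$-cycle.

Suppose that $G(F)$ contains a $4$-cycle. After permutations, every partial matrix with pattern $E$ has the form

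$$M_E=\begin{pmatrix}?&B\\C&D\end{pmatrix}$$

with $2\times2$ blocks, where $B$ and $C$ are fully observed. There are two cases.

- If $D$ is fully observed and zero, then every completion has rank at least $\operatorname{rank}(B)+\operatorname{rank}(C)$. Filling the missing block with zeros gives nonnegative rank at most this number, so $\operatorname{mr}=\operatorname{mr}_+$.
- Otherwise, fill the missing entries of $D$ with ones and permute so that $m_{44}>0$. After row $3$ and column $3$ are deleted, the entries $m_{a4}m_{4b}/m_{44}$ form a nonnegative rank-one completion. Hence $\operatorname{mr}_+(M_E)\le3$.

Thus $E$ would be $3$-faithful, a contradiction.

So $G(F)$ is a disjoint union of paths with at most six vertices each. At most one of these paths contains a row of degree two, and at most one contains a column of degree two. Join isolated rows to isolated columns in pairs for as long as possible. The result is one of

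$$4P_2,\quad P_3+2P_2+P_1,\quad 2P_3+P_2,\quad P_4+2P_2,\quad P_5+P_2+P_1,\quad P_6+P_2,$$

where the two copies of $P_3$ in the third graph have their centers on opposite sides. Each of these determines a $4\times4$ pattern up to transposition and permutations, and each is obtained from $P_6+P_2$ by deleting edges. Hence (a) holds. ∎

## 5 Nonnegative rank-$r$ completion

We return to patterns of arbitrary size. Section 5.1 classifies the patterns that are faithful in every rank. Section 5.2 shows that the problem for a single rank $r\ge3$ is hard.

### 5.1 All ranks at once

**Theorem 5.1.** *For $E\subseteq[p]\times[q]$, the following are equivalent.*

1. *$\operatorname{mr}(M_E)=\operatorname{mr}_+(M_E)$ for every nonnegative $M_E$.*
2. *$E$ is both $2$-faithful and $3$-faithful.*
3. *Every component of $G(E)$ has type II, or has type I with at most three vertices on some side of its core.*

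*Proof.* Statement 1 implies statement 2 by definition. The matrix $W$ shows that $K_{4,4}$ is not $3$-faithful, so statement 2 implies statement 3 by Theorem 3.2 and Lemma 2.2(2).

Statement 3 passes to induced subgraphs, as in the proof of Theorem 3.2. To deduce statement 1, we may therefore assume that $G(E)$ is connected and that all vertices are active.

For type I, the core $N$ satisfies $\operatorname{rank}_+(N)\le3$. Hence $\operatorname{rank}_+(N)=\operatorname{rank}(N)$ by Theorem 2.1, and Proposition 3.8(1) applies.

For type II, we have $\operatorname{mr}_+(M_E)\le3$ by Proposition 3.8(2). The pattern is $2$-faithful by Theorem 3.2. It is $1$-faithful by taking absolute values in a realization [KM26, Proposition 3.1]. Hence $\operatorname{mr}(M_E)=\operatorname{mr}_+(M_E)$. ∎

### 5.2 One fixed rank

The idea of encoding graph colorings in low-rank completions goes back to Peeters [Pee96]. In our problem the input is only a pattern, and we use the choice of its entries to encode a universal quantifier.

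**Theorem 5.2.** *For every fixed $r\ge3$, deciding whether a pattern is $r$-faithful is $\Pi_2^p$-hard. In particular, this problem lies neither in $\mathrm{NP}$ nor in $\mathrm{coNP}$, unless $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* It is $\Pi_2^p$-complete to decide, for a 3-CNF formula $\varphi$, whether every assignment of specified variables $y_1,\dots,y_k$ extends to a satisfying assignment [Sto76, Wra76].

The standard reduction from 3-SAT to 3-colorability [GJS76] constructs in polynomial time a graph $H$ without isolated vertices. It contains a triangle $t,f,b$ and, for each variable, a vertex adjacent to $b$. Color $t,f,b$ with $1,2,3$, and color each variable vertex with $1$ (true) or $2$ (false). This extends to a proper 3-coloring of $H$ exactly when the assignment satisfies $\varphi$. It is therefore $\Pi_2^p$-hard to decide the following statement:

$(\ast)$ Every map $c:\{y_1,\dots,y_k\}\to\{1,2\}$ extends to a proper 3-coloring of $H$ with $c(t)=1$, $c(f)=2$ and $c(b)=3$.

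We construct a pattern $E$. Its rows are the vertices of $H$, a row $w_{uv}$ for each edge $uv$ of $H$, rows $z_4,\dots,z_r$ (none if $r=3$), and rows $\ell_1,\dots,\ell_k$. Its columns are as follows.

- For each edge $uv$ of $H$, there are $r$ columns observed exactly in the rows $R_{uv}=\{u,v,w_{uv},z_4,\dots,z_r\}$.
- For each $i\in[k]$, there is a column $s_i$ observed exactly in $\ell_i$ and in the rows $Q_i=\{y_i,f,b,z_4,\dots,z_r\}$.

We show that $E$ is $r$-faithful if and only if $(\ast)$ holds.

**Suppose that $(\ast)$ holds.** Let $M_E$ be any nonnegative partial matrix. Put $c(y_i)=2$ if column $s_i$ vanishes on $Q_i$, and $c(y_i)=1$ otherwise. Extend $c$ as in $(\ast)$. Give $w_{uv}$ the color in $\{1,2,3\}\setminus\{c(u),c(v)\}$, and give $z_a$ the color $a$. Assign the vector $e_a$ to every row of color $a$.

The rows in each $R_{uv}$ carry the standard basis of $\mathbb R^r$, so the corresponding columns are realized by nonnegative vectors. If $c(y_i)=1$, then $Q_i$ also carries the standard basis, and $s_i$ receives a nonzero nonnegative vector. If $c(y_i)=2$, take $x_{s_i}=e_1$, which is orthogonal to all vectors on $Q_i$. Add the leaves $\ell_i$ by Lemma 2.2(3). This gives $\operatorname{mr}_+(M_E)\le r$.

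**Suppose that $(\ast)$ fails** for a map $c$. Define $M_E$ by placing an $r\times r$ identity matrix on each $R_{uv}$ and its $r$ columns. In column $s_i$, put $1$ in row $\ell_i$, put $1$ in row $y_i$ if $c(y_i)=1$, and put $0$ in all other observed positions.

We first realize $M_E$ in $\mathbb R^r$. Take $x_{z_a}=e_a$ and $x_{s_i}=x_{\ell_i}=e_1$. For each vertex $v$ of $H$, take

$$x_v=\varepsilon_ve_1+e_2+n_ve_3,$$

where the numbers $n_v$ are distinct, $\varepsilon_v=1$ if $v=y_i$ for some $i$ with $c(y_i)=1$, and $\varepsilon_v=0$ otherwise. These vectors are pairwise linearly independent. Choose $x_{w_{uv}}$ so that the vectors on $R_{uv}$ form a basis, and assign the dual basis to the corresponding columns. Thus $\operatorname{mr}(M_E)\le r$.

Suppose that there were a nonnegative realization in dimension $r$. A nonnegative matrix with a nonnegative inverse is a permutation matrix times a positive diagonal matrix. Hence the vectors on each $R_{uv}$ lie on $r$ different coordinate axes. The rows $z_4,\dots,z_r$ occupy $r-3$ axes, and the other three axes define a proper 3-coloring $c'$ of $H$. Number the axes so that $c'(t)=1$, $c'(f)=2$ and $c'(b)=3$.

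Each $x_{s_i}$ is nonzero and orthogonal to $e_2,\dots,e_r$, so it is a positive multiple of $e_1$. Therefore $c'(y_i)=1$ exactly when $m_{y_is_i}>0$, that is, exactly when $c(y_i)=1$. Since $y_i$ is adjacent to $b$, we also have $c'(y_i)\ne3$. So $c'$ extends $c$, a contradiction. Hence $E$ is not $r$-faithful.

Finally, a $\Pi_2^p$-hard problem is both NP-hard and coNP-hard, which gives the last assertion. ∎
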